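# How Many Eigenclusters Does a Random Geometric Graph Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading eigenvalues of a random geometric graph on $\mathbb S^{d-1}$ come in clusters indexed by the degree of spherical harmonics. Spectral methods read the latent distances and the dimension from these clusters. For fixed $d\ge3$, we determine how far down the spectrum they can be told apart. We prove an exact separation criterion for every link function of bounded variation. For links with a power-law spectrum we show that it is sharp, and we compute the limiting gaps and the limiting error of the spectral Gram matrix estimators. In the hemisphere graph on $n$ nodes, the clusters are separated up to degree $(2d^2(d-2)!\,n/\pi^2)^{1/d}$, where they merge. The last clusters still overlap their harmonic spaces by two thirds. The results extend to sparse graphs whose average degree is any power of $n$.

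## 1 Introduction

In a random geometric graph on the sphere, each node carries a hidden point, and two nodes are joined with a probability that depends on their distance. The normalized adjacency matrix approximates an integral operator, which has one eigenvalue for each degree $k$ of spherical harmonics, with a known multiplicity $d_k$. The graph therefore shows clusters of $d_k$ nearly equal eigenvalues. The Harmonic EigenCluster algorithm of Araya Valdivia and De Castro [1] locates the cluster of degree one by the gaps around it. Its eigenvectors estimate the latent distances and its size estimates $d$.

The operator can have infinitely many clusters, and a finite graph cannot. We ask how many of them the graph shows, and how accurate their eigenvectors are when they are about to disappear. Our main example is the one simulated in [1], where two points are joined if their scalar product is nonpositive. We call it the hemisphere graph.

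Each fixed cluster eventually separates, by Koltchinskii and Giné [12]. For the hemisphere graph, the finite sample bound of [8] used in [1] separates degrees up to about $n^{1/(d(d+2))}$. Even a uniform eigenvalue error of $n^{-1/2}$ would only reach $n^{1/(d+2)}$. Relative perturbation bounds are better suited to small eigenvalues; see [2], [20] and the recent work of Stankewitz and Wahl [18]. They give sufficient conditions, which involve summable eigenvalues or a relative rank, whereas the hemisphere operator is indefinite and not of trace class. The concentration bounds of [10] concern the top of the spectrum. To our knowledge, even the exponent $1/d$ was not known.

Our criterion has the form of the support criterion of Silverstein and Choi [16] and the exact separation theorem of Bai and Silverstein [3] for sample covariance matrices. Related deterministic equivalents are known for kernel matrices [13] and for features with dependent coordinates [9]. In those works the dimension of the data grows with $n$. Here it is fixed, and the gaps shrink polynomially relative to the eigenvalues. When edge noise dominates, our formulas reduce to those for finite rank perturbations [5], although the rank now grows.

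The proof views the graph as a random induced subgraph of a much larger one, so that latent points and edge noise are treated together. We then replace the average over the large graph by the sample, one node at a time. Along this path the resolvent is nearly a martingale. The idea is inspired by the rank-one updates of [4] and the random characteristics of [17]. To analyze the limit we borrow the boundary curve of Biane [6] and the contour integral of Mestre [14].

## 2 Preliminaries

### 2.1 Notation

The dimension $d\ge3$ is fixed, and $\sigma$ is the uniform probability on $\mathbb S^{d-1}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ for the operator, Frobenius and Schatten norms. Constants $c,C>0$ may depend on fixed parameters but not on $n$. *With high probability* (w.h.p.) means with probability $1-O(n^{-5})$.

### 2.2 Generative model

Fix a link $f:[-1,1]\to[0,1]$ of bounded variation. This includes all monotone links and all thresholds. Let $X_1,\dots,X_n$ be independent with law $\sigma$. Given these points, join each pair $i\ne j$ independently with probability $\rho f(\langle X_i,X_j\rangle)$. We assume that $\rho=\rho_n\le1$ satisfies $n\rho\ge n^{\varepsilon_0}$ for some fixed $\varepsilon_0>0$.

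Let $H$ be the adjacency matrix divided by $n\rho$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ and orthonormal eigenvectors $\hat v_i$. Set

$$\kappa=(n\rho)^{1/d},\qquad v=\int\Big(\frac f\rho-f^2\Big)(\langle x,y\rangle)\,d\sigma(y).$$

Thus $v$ is the variance of the edge noise. It vanishes for threshold graphs with $\rho=1$.

**Theorem 1 (Informal statement).** *For $f(t)=\mathbf 1_{t\le0}$ and $\rho=1$, the clusters are separated up to degree $(1+o(1))(2d^2(d-2)!\,n/\pi^2)^{1/d}$, where the gaps close. As the degree approaches this threshold, the relative squared error of the corresponding Gram matrix estimator tends to $2/3$.*

### 2.3 Harmonic eigensystem

The spherical harmonics of degree $k$ form a space of dimension $d_k\sim2k^{d-2}/(d-2)!$. Its projection kernel is $Z_k(x,y)=d_kP_k(\langle x,y\rangle)$, where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. By the Funk–Hecke formula [7], the operator $T$ with kernel $f(\langle x,y\rangle)$ acts on this space as a scalar $\mu_k$. Bounded variation implies

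$$|\mu_k|\le C(1+k)^{-d/2}\tag{1}$$

(Appendix D.1). The Gram matrix of degree $k$ is

$$\mathcal G_k=\tfrac1n\big(Z_k(X_i,X_j)\big)_{i,j}.$$

In particular, $\mathcal G_1/d$ is the matrix estimated in [1].

We say that the positive eigenvalues form a *ladder* if there are $a\ge d/2$ and $q\ge1$ with the following properties. We have $|\mu_k|=O(k^{-a})$, the large degrees with $\mu_k>0$ form an arithmetic progression of step $q$, and along this progression

$$\mu_k\sim ck^{-a},\qquad \Delta_k:=\mu_k-\mu_{k+q}\sim aq\,\mu_k/k .$$

For such $k$, put $J_k=\sum_{l:\mu_l\ge\mu_k}d_l$. The empirical cluster, the gap below it and its projector are

$$\Lambda_k=(\hat\lambda_i)_{J_k-d_k<i\le J_k},\qquad \hat\Delta_k=\hat\lambda_{J_k}-\hat\lambda_{J_k+1},\qquad \hat{\mathcal G}_k=\sum_{J_k-d_k<i\le J_k}\hat v_i\hat v_i^T .$$

Definitions, statements and proofs for a ladder of negative eigenvalues follow by reflecting the real line.

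### 2.4 Separation condition

For $\omega\in\mathbb C$ outside the spectrum of $T$, define

$$z(\omega)=\omega+\frac1n\sum_l\frac{d_l\mu_l^2}{\omega-\mu_l}+\frac v{n\omega},\qquad \Theta(\omega)=\frac1n\sum_l\frac{d_l\mu_l^2}{|\omega-\mu_l|^2}+\frac v{n|\omega|^2}.$$

Then $\operatorname{Im}z=(1-\Theta)\operatorname{Im}\omega$, and $z'=1-\Theta$ on the real line. The separation condition is $\Theta<1$. We also need a mild bound on

$$N(\omega)=1+\sum_{l:\,|\mu_l|\ge|\omega|/2}\frac{|\mu_l|}{|\omega-\mu_l|},$$

a sum without multiplicities. The proofs of the results below are in the appendix.

**Theorem 2.** *For every link of bounded variation and every $\varepsilon>0$, there is $\eta>0$ such that the following holds for large $n$. Suppose that*

$$\varepsilon\kappa^{-d/2}\le|\omega|\le2,\qquad N(\omega)\le\kappa^{9/8},\tag{2}$$

*and that $\Theta(\omega)\le1-\varepsilon$. Then, with probability at least $1-n^{-5}$, the number $z=z(\omega)$ is not an eigenvalue of $H$, and:*

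*(a) If $\omega>0$, then $H$ has exactly as many eigenvalues above $z$ as $T$ has above $\omega$. If $\omega<0$, the same holds with "below".*

*(b) $\big|\frac\omega n\operatorname{tr}(z-H)^{-1}-1\big|\le\kappa^{-9/8}$.*

*(c) For any given degree $k\ge n^\varepsilon$ with $|\mu_k|\ge|\omega|/2$,*

$$\Big|\frac1{d_k}\operatorname{tr}\big[\mathcal G_k(z-H)^{-1}\big]-\frac1{\omega-\mu_k}\Big|\le n^{-\eta}\frac{N(\omega)}{|\omega|}.$$

**Remark 1.** The bound on $N$ excludes only a vanishing fraction of any interval $[x,2x]$ with $x\ge\varepsilon\kappa^{-d/2}$. By (1), only $O(\kappa)$ degrees contribute. After removing neighborhoods of radius $x\kappa^{-2}$ around their eigenvalues, $N$ has average $O(\kappa\log\kappa)$, and Markov's inequality applies.

On a ladder the condition $\Theta<1$ is sharp. Two numbers govern the outcome, one for the sampling of the points and one for the edge noise:

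$$\alpha_k=\frac{\pi^2d_k\mu_k^2}{n\Delta_k^2},\qquad\beta_k=\frac v{n\mu_k^2}.$$

Let $z_k=z(\mu_k-\Delta_k/2)$ be the predicted location of the gap below $\Lambda_k$.

**Theorem 3.** *Let $k=k_n\to\infty$ along a ladder, with $\mu_k\ge c\kappa^{-d/2}$, $\alpha_k\to\alpha$ and $\beta_k\to\beta<1$. Fix $\varepsilon>0$.*

*(a) Suppose $\alpha+\beta<1$ and put $s=\alpha/(1-\beta)$. W.h.p., $\Lambda_k$ is exactly the part of the spectrum in $(z_k,z_{k-q}]$, its consecutive elements differ by at most $\varepsilon\Delta_k$, and*

$$\Big|\frac{\hat\Delta_k}{\Delta_k}-\frac{2(1-\beta)}\pi\Big(\arccos\sqrt s-\sqrt{s(1-s)}\Big)\Big|\le\varepsilon .$$

*(b) Suppose $\alpha+\beta\ge1$. W.h.p., every interval of length $\varepsilon\Delta_k$ in $[z_k-\Delta_k/\varepsilon,\,z_k+\Delta_k/\varepsilon]$ contains an eigenvalue of $H$.*

*(c) Suppose $\alpha+\beta<1$ and $k\ge n^\varepsilon$. Then, in probability,*

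$$\frac{\|\hat{\mathcal G}_k-\mathcal G_k\|_F^2}{\|\mathcal G_k\|_F^2}\longrightarrow\frac{2\alpha}3+2\beta .$$

## 3 Counting the clusters of the hemisphere graph

Let $f(t)=\mathbf 1_{t\le0}$. Then $v=(1-\rho)/(2\rho)$ and $\mu_0=1/2$. The other eigenvalues of even degree vanish. For odd $k$, Appendix D.1 gives

$$\mu_k=(-1)^{\frac{k+1}2}\frac{\Gamma(d/2)}{2\pi}\frac{\Gamma(k/2)}{\Gamma((k+d)/2)},\qquad\frac{\mu_{k+4}}{\mu_k}=\frac{k(k+2)}{(k+d)(k+d+2)}.\tag{3}$$

Both signs form ladders, with $a=d/2$ and $q=4$. Substitution gives $\alpha_k+\beta_k\sim(k/k_n^*)^d$ as $k\to\infty$, where

$$k_n^*=\left[\frac{\pi^2}n\left(\frac1{2d^2(d-2)!}+\frac{1-\rho}{2^{d-1}\Gamma(d/2)^2\rho}\right)\right]^{-1/d}\asymp\kappa .$$

The gaps of $T$ satisfy $\Delta_k\asymp|\mu_k|^{1+2/d}$. This lets us count the gaps of $H$ without labelling its eigenvalues by degree. Call an interval $(x,y)$ between consecutive eigenvalues of $H$ *$\varepsilon$-wide* if

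$$y-x\ge\varepsilon\max\big(|x|,|y|,\kappa^{-d/2}\big)^{1+2/d}$$

and it avoids the noise interval $[-2\sqrt{v/n},2\sqrt{v/n}]$. The third entry of the maximum keeps the threshold from vanishing near zero. When $\rho=1$, the noise interval is a single point.

**Theorem 4.** *Fix $\theta\in(0,1/2)$ and then a sufficiently small $\varepsilon>0$. With probability tending to one, every cluster of odd degree $k\le(1-\theta)k_n^*$ is followed, on the side of zero, by an $\varepsilon$-wide gap. Moreover, the total number of $\varepsilon$-wide gaps is at most $(1+\theta)k_n^*/2$.*

The graph thus has asymptotically $k_n^*/2$ clusters. For $d=3$ and $\rho=1$ the threshold is $(18n/\pi^2)^{1/3}$, which is about $12$ at the sample size $n=1000$ of [1]. For $\rho=1$, the limit in Theorem 3(c) is that of $\frac23(k/k_n^*)^d$. This makes Theorem 1 precise.

**Remark 2.** For a ladder with $a>d/2$, the range $\mu_k\ge c\kappa^{-d/2}$ forces $\alpha=0$, so the clusters stay apart until they reach the noise. The exponent $a=d/2$, produced by a jump of the link, is the only one at which the two mechanisms compete.

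## 4 Discussion

In the dense hemisphere graph, the gaps vanish while the eigenvectors are still informative. The proof of Theorem 3(c) shows that the overlap $\operatorname{tr}(\hat{\mathcal G}_k\mathcal G_k)/d_k$ tends to $1-\beta-\alpha/3$, which approaches $2/3$ at the threshold.

Three questions remain open. We do not study spacings inside the noise interval. We require a polynomial average degree, where [1] allows a logarithmic one for $k=1$. Finally, Theorem 2 covers every connection radius $r$, but the eigenvalues then oscillate like $k^{-d/2}\cos(kr+\phi)$ and need not form a ladder. We expect the exact count to depend on the arithmetic of $r/\pi$.

## References

1. E. Araya Valdivia, Y. De Castro. Latent distance estimation for random geometric graphs. NeurIPS 2019, arXiv:1909.06841.
2. E. Araya Valdivia. Relative concentration bounds for the spectrum of kernel matrices. arXiv:1812.02108.
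3. Z. D. Bai, J. W. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* 27, 1999.
4. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
5. F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.
6. P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46, 1997.
7. F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.
8. Y. De Castro, C. Lacour, T. M. Pham Ngoc. Adaptive estimation of nonparametric geometric graphs. arXiv:1708.02107.
9. Z. Fan, R. Ma, E. Paquette, Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
10. M. Fernandez V, Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
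11. M. Junge, Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.* 31, 2003.
12. V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.
13. Y. M. Lu, H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.
14. X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54, 2008.
15. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
16. J. W. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.
17. P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24, 2019.
18. B. Stankewitz, M. Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373.
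19. G. Szegő. *Orthogonal Polynomials.* AMS, 4th edition, 1975.
20. M. Wahl. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

## A Sampling a finite kernel

Let $\Omega$ be a set of size $M\le n^A$, with $A$ fixed. We write $\mathsf E_x$ for the uniform average over $\Omega$ and $\|\cdot\|_r$ for the associated $L^r$ norm. A kernel acts by $(gu)(x)=\mathsf E_y\,g(x,y)u(y)$, and its columns are $g_x=g(\cdot,x)$. Kernels may be complex, and *symmetric* means $g(x,y)=g(y,x)$.

Let $x_1,\dots,x_n$ be independent and uniform in $\Omega$. Define $S:L^2(\Omega)\to\mathbb C^n$ by $(Su)_i=u(x_i)/\sqrt n$. Then $SgS^*$ is the matrix $(g(x_i,x_j)/n)_{i,j}$.

Fix $\eta>0$, put $\delta=n^{-\eta}$, and let $\delta^{-1}\le B\le\delta^2\sqrt n$. A kernel $g$ is *$(s,\theta)$-good* if, for all $x,y$,

$$\begin{aligned}
&\text{(G1)}\ \ \|g\|\le sB, &&\text{(G2)}\ \ \|g_x\|_4\le s\delta^2n^{3/4}B^{-1/2},\\
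&\text{(G3)}\ \ |g(x,y)|\le s\delta^2nB^{-1/2},\quad &&\text{(G4)}\ \ |g(x,x)|\le s\delta^3n/B,\\
&\text{(G5)}\ \ \|g_x\|_2^2\le\theta n .
\end{aligned}$$

**Proposition 5.** *Fix $\theta<1$. Let $K$ be a symmetric kernel such that $g=K(1-K)^{-1}$ exists and is $(\delta,\theta)$-good, and put $\hat K=SKS^*$. For $n\ge n_0(A,\eta,\theta)$, with probability at least $1-n^{-6}$, the matrix $1-\hat K$ is invertible and:*

*(a) If $K$ is real, then $K$ and $\hat K$ have the same number of eigenvalues above $1$.*

*(b) The entries of $(1-\hat K)^{-1}$ have modulus at most $2$, and its diagonal entries are within $\delta^3/B$ of $1$.*

*(c) For any given real positive semidefinite kernel $\Pi$ with $\|\Pi\|\le2$ and $\operatorname{tr}\Pi\ge\delta^{-8}$,*

$$\big|\operatorname{tr}[(1-\hat K)^{-1}SK\Pi KS^*]-\operatorname{tr}[(1-K)^{-1}K\Pi K]\big|\le C\delta^3B\operatorname{tr}\Pi .$$

### A.1 Adding one node at a time

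Let $e_x$ be multiplication by $M\mathbf 1_{\{x\}}$, so that $\mathsf E_xe_x=1$. Define

$$D_t=1-\frac tn+\frac1n\sum_{i\le t}e_{x_i},\qquad g_t=K(1-D_tK)^{-1}.$$

Each $g_t$ is symmetric, $g_0=g$ and $D_n=S^*S$. Let $\tau$ be the first time at which $g_t$ is not $(1,\frac1{1-\theta})$-good, or $n$ if there is no such time.

Let $t<\tau$ and put $h=g_t(1+g_t/n)^{-1}$. Since $g_t-h=\frac1ng_t(1+g_t/n)^{-1}g_t$, conditions (G1) and (G5) give

$$|h(x,y)-g_t(x,y)|\le C,\qquad\|h_x\|_2\le(1+2B/n)\|g_{t,x}\|_2 .\tag{4}$$

So $h$ satisfies (G1)–(G5) up to constant factors. In particular, $w(x)=(1-h(x,x)/n)^{-1}$ equals $1+O(\delta^3/B)$.

Write $D'=D_t-1/n$. For $s\in[0,1]$,

$$\begin{aligned}1-(D_t-s/n)K&=(1+sg_t/n)(1-D_tK),\\ 1-(D'+se_x/n)K&=(1-se_xh/n)(1-D'K).\end{aligned}\tag{5}$$

All factors are invertible, because $\|g_t\|<n$ and $\det(1-se_xh/n)=1-sh(x,x)/n\neq0$. Hence $g_{t+1}$ exists, and

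$$g_{t+1}=h+\frac{w(x)}n\,h_x\otimes h_x,\qquad x=x_{t+1}.$$

Write $g_{t+1}-g_t=b_t+\xi_t$, where $b_t$ is the conditional expectation of this increment given $x_1,\dots,x_t$. We denote that conditional expectation by $\mathbb E_t$. Regarding $w$ as a multiplication operator and using $g_t=h+g_th/n$, we find

$$b_t=\tfrac1n\,hRh,\qquad R=w-1-g_t/n .$$

Put $m_t=\max_x|g_t(x,x)|$. Since $B\le\delta^4n/B$, we have $\|R\|\le C(m_t+B)/n\le C\delta^3/B$. Therefore

$$\begin{gathered}|nb_t(x,y)|\le C(m_t+B)\le C\delta^3n/B,\qquad\|nb_{t,y}\|_2\le C\delta^3\sqrt n,\\ \|nb_{t,y}\|_4\le C\delta^3n^{3/4}B^{-1/2}.\end{gathered}\tag{6}$$

The last bound follows from $\|u\|_4^2\le\|u\|_\infty\|u\|_2$.

For $t\ge\tau$ we freeze $g_t=g_\tau$ and set $h$, $b_t$ and $\xi_t$ to zero.

### A.2 Propagation of the five bounds

Fix a large $p>4$. We show that $g_\tau$ is $(1,\frac1{1-\theta})$-good outside an event of probability at most $CnM^2\delta^{p/2}$. This is less than $n^{-7}$ if $p$ is large enough. The martingale inequalities (13)–(15) are recalled in Appendix D.2.

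**Condition (G1).** Since $\|h_x\|_2^2\le Cn$, we have

$$\|\xi_t\|_{S_p}\le C,\qquad\mathbb E_t\,\xi_t\xi_t^*\preceq\tfrac Cn hh^*,\qquad\mathbb E_t\,\xi_t^*\xi_t\preceq\tfrac Cn h^*h .$$

Both $\|h\|_{S_p}$ and $\|nb_t\|_{S_p}$ are at most $C\|g_t\|_{S_p}$. Inequality (14) and convexity give

$$\mathbb E\|g_t\|_{S_p}^p\le C\Big(\|g\|_{S_p}^p+n+\frac1n\sum_{s<t}\mathbb E\|g_s\|_{S_p}^p\Big).$$

Here $\|g\|_{S_p}^p\le\|g\|^{p-2}\|g\|_{S_2}^2\le n(\delta B)^p$. By the inequalities of Gronwall and Markov, $\mathbb P(\|g_\tau\|>B)\le Cn\delta^p$.

**Conditions (G2) and (G3).** Let $(r,Q)$ be $(4,n^{3/4}B^{-1/2})$ or $(p,nB^{-1/2})$. In both cases $\delta^3Q\ge1$. The column $\xi_{t,y}$ is the centered version of $w(x)h(x,y)h_x/n$, and $|h(x,y)|\le Cn$. So for $j\in\{2,p\}$,

$$\mathbb E_t\|\xi_{t,y}\|_r^j\le\frac Cn\,\mathsf E_x\Big[\frac{|h(x,y)|^2}n\|h_x\|_r^j\Big].$$

The weight $|h(x,y)|^2/n$ has average at most $C$ in each variable. We apply (13), use Jensen's inequality in time and in $x$, and then average over $y$. With (4) and (6), the quantity $\phi_t=\mathbb E\,\mathsf E_y\|g_{t,y}\|_r^p$ satisfies

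$$\phi_t\le C(\delta^3Q)^p+\frac Cn\sum_{s<t}\phi_s .$$

Hence $\phi_n\le C(\delta^3Q)^p$. A maximum over $\Omega^2$ is at most $M^2$ times the average, so (G2) or (G3) fails with probability at most $CM^2\delta^p$.

**Condition (G4).** By (G3) and (G2),

$$|\xi_t(y,y)|\le C\delta^4n/B,\qquad\mathbb E_t|\xi_t(y,y)|^2\le Cn^{-2}\|h_y\|_4^4\le C\delta^8n/B^2 .$$

By (15), with the required probability, all partial sums of $\xi_t(y,y)$ have modulus at most $\delta^{7/2}n/B$, for all $y$. Then (6) gives

$$m_t\le C\delta^{7/2}n/B+\frac Cn\sum_{s<t}m_s .$$

Thus $m_\tau\le C\delta^{7/2}n/B\le\delta^3n/B$.

**Condition (G5).** This is the step where $\theta<1$ matters. Put $\theta_t=\max_y\|g_{t,y}\|_2^2/n$. Fix $y$ and $t<\tau$, and let $u=g_{t,y}+b_{t,y}$. By (6),

$$\|g_{t+1,y}\|_2^2\le\|g_{t,y}\|_2^2+C\delta^3+V_t,\qquad V_t=2\operatorname{Re}\langle u,\xi_{t,y}\rangle+\|\xi_{t,y}\|_2^2 .$$

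By (4),

$$\mathbb E_tV_t\le n^{-2}\,\mathsf E_x\big[|w(x)h(x,y)|^2\|h_x\|_2^2\big]\le\theta_t^2+C\delta .$$

We now bound the fluctuation of $V_t$. The scalar product is the centered version of $w(x)h(x,y)(h\bar u)(x)/n$. We have $\|h\bar u\|_\infty\le Cn$ and $\|h\bar u\|_2\le CB\sqrt n$, hence $\|h\bar u\|_4^2\le CBn^{3/2}$. So the scalar product has modulus at most $C\delta^2n$, and conditional variance at most

$$Cn^{-2}\|h_y\|_4^2\|h\bar u\|_4^2\le C\delta^4n .$$

The term $\|\xi_{t,y}\|_2^2$ is at most $C\delta^4n$ and has conditional mean at most $C$. Its conditional variance is therefore also at most $C\delta^4n$.

By (15), with the required probability, all partial sums of $V_t-\mathbb E_tV_t$ are at most $\delta n$, for all $y$. With $\theta'=\theta+C\delta$ we obtain

$$\theta_t\le\theta'+\frac1n\sum_{s<t}\theta_s^2\qquad(t\le\tau).$$

The function $\varphi(s)=\theta'/(1-\theta's)$ is increasing on $[0,1]$ and solves $\varphi'=\varphi^2$. Induction gives $\theta_t\le\varphi(t/n)$. For large $n$, it follows that $\theta_\tau\le\theta'/(1-\theta')<1/(1-\theta)$.

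### A.3 Proof of Proposition 5

On the event just constructed, $g_\tau$ is good, so $\tau=n$. Thus $1-S^*SK$ is invertible, hence so is $1-\hat K$, and

$$(1-\hat K)^{-1}=1+Sg_nS^*,\qquad g_n=K+KS^*(1-\hat K)^{-1}SK .$$

The first identity, with (G3) and (G4), proves (b).

For (a), the identities (5) give a continuous path of nonnegative multiplication operators $D$, from $1$ to $S^*S$, along which $1-DK$ is invertible. No eigenvalue of the self-adjoint operator $D^{1/2}KD^{1/2}$ can cross $1$. At the end of the path, its nonzero eigenvalues are those of $\hat K$.

For (c), the second identity shows that the difference of traces is $\operatorname{tr}\Pi(g_n-g)$. The drift contributes at most $\operatorname{tr}\Pi\sum_t\|b_t\|\le C\delta^3B\operatorname{tr}\Pi$.

The increment $\operatorname{tr}\Pi\xi_t$ is the centered version of a variable of modulus at most $C\|\Pi^{1/2}h_x\|_2^2/n$. This bound is at most $C$, and its average is at most $CB^2\operatorname{tr}\Pi/n$. By (15), outside an event of probability $C\delta^p$, the martingale contributes at most $\delta^{-1}B\sqrt{\operatorname{tr}\Pi}\le\delta^3B\operatorname{tr}\Pi$. ∎

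## B Proof of the separation theorem

### B.1 A kernel estimate

Assume (2), and put $\gamma_l=\mu_l/(\omega-\mu_l)$. Then $|\gamma_l|\le N(\omega)$ for all $l$, and $\omega$ is at distance at least $|\omega|/(2N(\omega))$ from the spectrum of $T$. Define

$$U=\sum_l\frac{\mu_l}\omega\gamma_lZ_l=\sum_l\Big(\gamma_l-\frac{\mu_l}\omega\Big)Z_l .$$

**Lemma 6.** *We have $\|U\|_\infty\le Cn\kappa^{-7/8}$ and $\|U(x,\cdot)\|_{L^4(\sigma)}\le Cn^{3/4}\kappa^{-5/8}\log\kappa$.*

*Proof.* Let $U'$ be the sum of $\gamma_lZ_l$ over the degrees with $|\mu_l|\ge|\omega|/2$. These degrees are at most $C\kappa$, and their coefficients have total modulus at most $\kappa^{9/8}$. By (11),

$$\|U'\|_\infty\le C\kappa^{9/8+d-2},\qquad\|U'\|_4\le C\kappa^{9/8+(3d-7)/4}\log\kappa .$$

The coefficients of $U-U'$ have modulus at most $2\min(t_l,t_l^2)$, where $t_l=|\mu_l/\omega|\le C(\kappa/(1+l))^{d/2}$. Use $t_l$ for $l\le\kappa$ and $t_l^2$ for $l>\kappa$. Summing with (11), and using $d\ge3$, gives

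$$\|U-U'\|_\infty\le C\kappa^{d-1},\qquad\|U-U'\|_4\le C\kappa^{(3d-3)/4}\log^2\kappa .$$

The lemma follows because $\kappa^d\le n$. ∎

In particular, under (2),

$$z(\omega)=\omega+\frac{\omega\,U(x,x)}n+\frac v{n\omega}=(1+o(1))\,\omega+\frac v{n\omega}.\tag{7}$$

### B.2 A larger graph

Draw a graph from the same model, with the same $\rho$, on a set $\Omega$ of $M=n^A$ nodes with latent points $Y_x$. Let $F$ be its adjacency kernel divided by $\rho$. Call a quantity *negligible* if it is $O(n^{-D})$, where $D$ can be made as large as we wish by increasing the integer $A$. The statements of this subsection hold outside an event of negligible probability.

**The spectrum.** We use the truncation argument of [12]. Let $J=\lfloor M^{1/(4d)}\rfloor$, $f_J=\sum_{l\le J}\mu_lZ_l$ and $m=\sum_{l\le J}d_l\le CM^{1/4}$. The difference between $F$ and $f_J(Y_x,Y_y)$ has three parts:

- the edge noise, whose fourth power has expected trace at most $C\rho^{-4}/M$;
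- the off-diagonal truncation error, whose expected squared $S_2$ norm is at most $\sum_{l>J}d_l\mu_l^2\le C/J$;
- a diagonal part, of norm at most $m/M$.

The nonzero eigenvalues of $f_J(Y_x,Y_y)$ are those of $\Sigma^{1/2}T_J\Sigma^{1/2}$. Here $T_J$ is the restriction of $T$ to degrees at most $J$, and $\Sigma$ is the empirical second moment matrix of an orthonormal basis of that space. The addition formula gives $\mathbb E\|\Sigma-1\|_F^2\le m^2/M$.

By the inequalities of Markov and Weyl, the ordered positive eigenvalues of $F$ and $T$, padded with zeros, differ by a uniformly negligible amount. The same holds for the negative eigenvalues.

**The resolvent.** Define

$$K(x,y)=\frac{F(x,y)}\omega\quad(x\ne y),\qquad K(x,x)=-\frac{n(z-\omega)}\omega .$$

Its entries are $O(n)$, by (2) and (7). As an operator, $K$ is $F/\omega$ plus a negligible multiple of the identity. Hence $g=K(1-K)^{-1}$ exists and $\|g\|\le2N(\omega)$. For real $\omega$, the number of eigenvalues of $K$ above $1$ is $\sum_{l:\mu_l/\omega>1}d_l$.

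A kernel with negligible entries keeps this property when multiplied by $K$, or by $(1-K)^{-1}=1+K(1-K)^{-1}$. This follows from the Cauchy–Schwarz inequality.

We claim that $g$ agrees, up to negligible entries, with

$$\tilde g(x,y)=\mathbf 1_{x\ne y}\big(F(x,y)/\omega+U(Y_x,Y_y)\big).$$

Given $Y_x$ and $Y_y$, the products $K(x,u)\tilde g(u,y)$ for $u\notin\{x,y\}$ are i.i.d. and $O(n^2)$. If $x\neq y$, their mean is

$$\sum_l\frac{\mu_l}\omega\gamma_lZ_l(Y_x,Y_y)=U(Y_x,Y_y).$$

If $x=y$, the same edge occurs in both factors, and the mean is $U(Y_x,Y_x)+v/\omega^2=-K(x,x)$. In both cases the mean equals $(\tilde g-K)(x,y)$.

By Hoeffding's inequality and a union bound, the kernel $\tilde g-K-K\tilde g$ has negligible entries. It equals $(1-K)(\tilde g-g)$, which proves the claim.

In particular, $g(x,x)$ is negligible. For $y\ne x$, conditionally on $Y_x$,

$$\mathbb E|\tilde g(x,y)|^2=\sum_ld_l|\gamma_l|^2+\frac v{|\omega|^2}=n\Theta(\omega),\qquad\mathbb E\Big|\frac{F(x,y)}\omega\Big|^4\le Cn^3\kappa^{-d}.$$

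Also $|F/\omega|\le Cn\kappa^{-d/2}$. Hoeffding's inequality and Lemma 6 now give, for all $x,y$,

$$\|g_x\|_2^2\le(1-\tfrac\varepsilon2)n,\qquad\|g_x\|_4\le Cn^{3/4}\kappa^{-5/8}\log\kappa,\qquad|g(x,y)|\le Cn\kappa^{-7/8}.\tag{8}$$

### B.3 Proof of Theorem 2

Take $B=2L/\delta$, where $N(\omega)\le L\le\kappa^{9/8}$. Then $B^{1/2}\le C\delta^{-1/2}\kappa^{9/16}$. Note that $9/16<5/8$ and $n^{\varepsilon_0/d}\le\kappa\le n^{1/3}$. So for small $\eta$ we have $B\le\delta^2\sqrt n$, and (8) shows that $g$ is $(\delta,1-\varepsilon/2)$-good. We apply Proposition 5 conditionally on the large graph.

The sampled nodes are distinct outside an event of negligible probability. Given that they are distinct, the induced subgraph and its latent points have the law of Section 2.2, and

$$1-\hat K=(z-H)/\omega .$$

Parts (a) and (b) follow by taking $L=\kappa^{9/8}$.

For (c), take $L=N(\omega)$ and $\Pi(x,y)=Z_k(Y_x,Y_y)$. Then $\operatorname{tr}\Pi=d_k\ge\delta^{-8}$ for small $\eta$. Moreover, $\|\Pi\|\le\|\Sigma\|\le2$ and $S\Pi S^*=\mathcal G_k$. By Hoeffding's inequality, $K\Pi-(\mu_k/\omega)\Pi$ has negligible entries. Proposition 5(c), with the entry bound in 5(b) to control the negligible terms, becomes

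$$\frac{\mu_k^2}{|\omega|}\,\Big|\operatorname{tr}[\mathcal G_k(z-H)^{-1}]-\frac{d_k}{\omega-\mu_k}\Big|\le C\delta^2N(\omega)d_k .$$

Since $|\mu_k|\ge|\omega|/2$, this proves (c). ∎

## C Proof of the sharp threshold

### C.1 The scaling limit

Assume the hypotheses of Theorem 3. By (1), $k\le C\kappa$. Put $\omega(u)=\mu_k+u\Delta_k$, with $u$ in a compact subset of $\mathbb C\setminus\mathbb Z$.

For $l=k+jq\in[k/2,2k]$, the ratio $(\mu_k-\mu_l)/\Delta_k$ is uniformly comparable to $j$, and it tends to $j$ when $j$ is fixed. For these degrees, $|\gamma_l|\le Ck/(1+|j|)$.

For every other degree, $|\omega-\mu_l|\ge c\max(\mu_k,|\mu_l|)$, so $|\gamma_l|\le C\min(1,(k/l)^a)$. These degrees contribute $O(k^{d-1}/n)=o(1)$ to $\Theta$ and to $z'$.

It follows that $N(\omega(u))\le Ck\log k$, so (2) holds. By dominated convergence, locally uniformly in $u$,

$$\Theta(\omega(u))\to\vartheta(u):=\beta+\frac\alpha{\pi^2}\sum_{j\in\mathbb Z}\frac1{|u+j|^2},\qquad z'(\omega(u))\to1-\beta-\frac\alpha{\sin^2\pi u}.$$

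Rescale the spectral variable by $\lambda\mapsto(\lambda-z_k)/\Delta_k-(1-\beta)/2$, and let $\zeta_i$ be the image of $\hat\lambda_i$. Integrating $z'$ from $u=-1/2$ shows that the image of $z(\omega(u))$ tends to

$$\psi(u)=(1-\beta)u+\frac\alpha\pi\cot\pi u .$$

We have $\operatorname{Im}\psi(u)=(1-\vartheta(u))\operatorname{Im}u$. Theorem 2 applies at $\omega(u)$ whenever $\vartheta(u)<1$.

### C.2 Where there are no eigenvalues

Suppose $\alpha+\beta<1$, and define $x_*\in[0,1/2)$ by $\sin^2\pi x_*=s$. On the real line, $\vartheta(u)=\beta+\alpha/\sin^2\pi u$. On $(-1+x_*,-x_*)$ we therefore have $\vartheta<1$, and $\psi$ is increasing.

For each $u$ in this interval, Theorem 2(a) says that w.h.p. exactly $J_k$ eigenvalues exceed $z(\omega(u))$. On $(x_*,1-x_*)$ the count is $J_k-d_k$. This identifies $\Lambda_k$ with the spectrum in $(z_k,z_{k-q}]$. Taking $u$ near the endpoints gives, w.h.p.,

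$$\psi(-x_*)-\varepsilon\le\zeta_{J_k}\le\zeta_{J_k-d_k+1}\le\psi(x_*)+\varepsilon,\qquad\zeta_{J_k+1}\le\psi(-1+x_*)+\varepsilon .\tag{9}$$

The length of the limiting gap is

$$\psi(-x_*)-\psi(-1+x_*)=(1-\beta)(1-2x_*)-\frac{2\alpha}\pi\cot\pi x_*,$$

which is the expression in Theorem 3(a).

If $\alpha=0$, we read $\psi(u)=(1-\beta)u$ and omit the cotangent. Then (9) says that the rescaled cluster shrinks to $0$. Likewise the next cluster shrinks to $-(1-\beta)$. This proves (a) in that case.

### C.3 Where there are eigenvalues

Let $\alpha>0$, and set $\vartheta=\infty$ on $\mathbb Z$. For real $x$, the function $y\mapsto\vartheta(x+iy)$ decreases strictly to $\beta<1$ on $y\ge0$. If $\vartheta(x)\ge1$, there is thus a unique $y(x)\ge0$ with $\vartheta(x+iy(x))=1$. It depends continuously on $x$, and $\chi(x)=\psi(x+iy(x))$ is real.

**Lemma 7.** *If $\vartheta(x)\ge1$ and $\varepsilon>0$, then w.h.p. some $\zeta_i$ is within $\varepsilon$ of $\chi(x)$.*

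*Proof.* Let $\operatorname{Im}u>0$ and $\vartheta(u)<1$. Then $|\operatorname{Im}(1/\omega(u))|\asymp1/(k\mu_k)$, while $\kappa^{-9/8}=o(1/k)$. Taking the imaginary part of the trace in Theorem 2(b) gives, w.h.p.,

$$\sum_i|z(\omega(u))-\hat\lambda_i|^{-2}=\frac{(1+o(1))\,n}{\mu_k^2\,(1-\vartheta(u))}.\tag{10}$$

Choose $u_1,u_2$ vertically above $x+iy(x)$ such that $|\psi(u_j)-\chi(x)|<\varepsilon/2$ and $1-\vartheta(u_1)>10(1-\vartheta(u_2))$. If no $\zeta_i$ were within $\varepsilon$ of $\chi(x)$, corresponding terms of the two sums would differ by a factor of at most $9$. This contradicts (10). ∎

If $\alpha+\beta<1$, the range of $\chi$ contains the interval $[\psi(-x_*),\psi(x_*)]$ and the point $\psi(-1+x_*)$. Apply Lemma 7 to that point and to a finite net of that interval. Together with (9), this proves Theorem 3(a).

If $\alpha+\beta\ge1$, then $\chi$ is continuous on all of $\mathbb R$, and $\chi(x+1)=\chi(x)+1-\beta$. Its range is $\mathbb R$. Lemma 7 on a finite net proves Theorem 3(b).

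### C.4 The eigenvectors

Let $\nu_n$ give mass $\hat v_i^T\mathcal G_k\hat v_i/d_k$ to $\zeta_i$. This is a probability measure, since $\mathcal G_k\succeq0$ has trace $d_k$. Put $G_n(\zeta)=\int(\zeta-x)^{-1}d\nu_n(x)$.

Let $\mathcal R$ be the boundary of the rectangle with vertices $\pm\frac12\pm iY$, oriented counterclockwise. Since $\alpha+\beta<1$, we have $\vartheta<1$ on $\mathcal R$ for large $Y$. So $\psi$ preserves the sign of the imaginary part on $\mathcal R$. The curve $\psi(\mathcal R)$ meets the real line only at $\pm(1-\beta)/2$, the midpoints of two limiting gaps.

By Section C.2, w.h.p. this curve stays at a fixed distance from all the $\zeta_i$. It winds once around those coming from $\Lambda_k$, and not around the others. On this event, $G_n$ is uniformly bounded and Lipschitz near the curve.

For each $u\in\mathcal R$, Theorem 2(c) gives $G_n(\psi(u))\to1/u$ in probability, since its rescaled error is $O(n^{-\eta}\log k)$. By bounded convergence,

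$$\frac{\operatorname{tr}\mathcal G_k\hat{\mathcal G}_k}{d_k}=\frac1{2\pi i}\oint_{\mathcal R}G_n(\psi(u))\psi'(u)\,du\longrightarrow\frac1{2\pi i}\oint_{\mathcal R}\frac{\psi'(u)}u\,du=1-\beta-\frac\alpha3 .$$

The last equality uses $\sin^{-2}\pi u=(\pi u)^{-2}+\frac13+O(u^2)$.

Finally, $\|\hat{\mathcal G}_k\|_F^2=d_k$ and $\|\mathcal G_k\|_F=\|\Sigma_k\|_F$, where $\Sigma_k$ is the empirical second moment matrix of an orthonormal basis of degree $k$. We have $\mathbb E\|\Sigma_k-1\|_F^2\le d_k^2/n=o(d_k)$, so $\|\mathcal G_k\|_F^2/d_k\to1$ in probability. Expanding the square proves Theorem 3(c). ∎

### C.5 Proof of Theorem 4

We treat the positive ladder; the negative one is identical.

For constant $k$, the conclusions of Theorem 3(a) hold with $\alpha=\beta=0$. This follows from Theorem 2(a) at fixed $\omega$, where $\Theta(\omega)\to0$ and $z(\omega)\to\omega$. For the first degree of the ladder, we read $z_{k-4}$ as a fixed number slightly above $\mu_k$.

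Fix a small $\theta'\in(0,\theta)$. Let $\bar k$ be the largest degree of the ladder with $\beta_k\le1-\theta'$ and $k\le k_n^*/\theta'$. For large $n$, it exceeds $(1-\theta)k_n^*$. By (7), $z_k\asymp\mu_k$ for $k\le\bar k$. Moreover, as $k\to\infty$ in this range,

$$z_k-2\sqrt{v/n}=\mu_k\big((1-\sqrt{\beta_k})^2+o(1)\big).\tag{$*$}$$

Every sequence $k_n\le\bar k$ has a subsequence along which $k_n$ is constant or Theorem 3 applies. Arguing by contradiction along such a subsequence, we see that each statement below fails with probability at most $n^{-4}$, uniformly in $k\le\bar k$, for large $n$.

1. If $k\le(1-\theta)k_n^*$, the gap below $\Lambda_k$ contains $z_k$ and has length between $c_\theta\Delta_k$ and $2\Delta_k$.
2. At most one $\varepsilon$-wide gap has its upper endpoint in $(z_k,z_{k-4}]$.
3. If $k\ge(1+\theta')k_n^*$, there is no such gap.

A union bound makes them hold for all these degrees at once.

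By $(*)$, the last gap in statement 1 lies above the noise interval, hence so do all the earlier ones. For these degrees, $\Delta_k\asymp\mu_k^{1+2/d}$ and $\mu_k\ge c\kappa^{-d/2}$. They are therefore all $\varepsilon$-wide if $\varepsilon$ is small in terms of $\theta$.

For the upper bound, statements 2 and 3 allow at most $(1+\theta')k_n^*/4+O(1)$ wide gaps with upper endpoint above $z_{\bar k}$. The other positive wide gaps lie in $[2\sqrt{v/n},z_{\bar k}]$.

By the definition of $\bar k$, either $\beta_{\bar k}\ge1-\theta'-o(1)$ or $\bar k\ge k_n^*/\theta'-4$. In both cases, $(*)$ bounds the length of this interval by $C\theta'\kappa^{-d/2}$. Each wide gap has length at least $\varepsilon\kappa^{-d/2-1}$, so the interval contains at most $C\theta'\kappa/\varepsilon$ of them. Choosing $\theta'$ small in terms of $\theta$ and $\varepsilon$, and adding the two signs, completes the proof. ∎

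## D Useful results

### D.1 Gegenbauer polynomials

The classical estimate [19, §7.33] is

$$|P_l(\cos\varphi)|\le C(1+l\sin\varphi)^{-(d-2)/2}.$$

Integration against $\sin^{d-2}\varphi\,d\varphi$ gives

$$\|Z_l\|_\infty\le C(1+l)^{d-2},\qquad\|Z_l(x,\cdot)\|_4^4\le C(1+l)^{3d-7}\log(2+l).\tag{11}$$

Let $\tilde P_l$ denote the normalized polynomials for dimension $d+2$. The Gegenbauer differential equation shows that, for $l\ge1$, the link $\mathbf 1_{t\ge\cos\varphi}$ has eigenvalues

$$\frac{\Gamma(d/2)}{2\sqrt\pi\,\Gamma((d+1)/2)}\,(\sin\varphi)^{d-1}\tilde P_{l-1}(\cos\varphi).\tag{12}$$

These are $O(l^{-d/2})$, uniformly in $\varphi$. A function of bounded variation is almost everywhere a constant plus a mixture of such links against a finite signed measure. This proves (1).

Formula (3) follows from (12) at $\varphi=\pi/2$, with a change of sign, and from $\tilde P_{2j}(0)=(-1)^j(\frac12)_j/(\frac{d+1}2)_j$, where $(x)_j$ is the rising factorial.

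### D.2 Burkholder–Rosenthal inequalities

Let $\xi_t$ be martingale differences with $\mathbb E_t\xi_t=0$, and let $2\le p<\infty$. If they take values in $L^r$, with $2\le r<\infty$, then [15, Theorem 4.1] gives

$$\mathbb E\max_m\Big\|\sum_{t<m}\xi_t\Big\|_r^p\le C_{p,r}\,\mathbb E\Big[\Big(\sum_t\mathbb E_t\|\xi_t\|_r^2\Big)^{p/2}+\sum_t\|\xi_t\|_r^p\Big].\tag{13}$$

If they are matrices of any size, then [11] gives

$$\mathbb E\Big\|\sum_t\xi_t\Big\|_{S_p}^p\le C_p\,\mathbb E\Big[\Big\|\sum_t\mathbb E_t\xi_t\xi_t^*\Big\|_{S_{p/2}}^{p/2}+\Big\|\sum_t\mathbb E_t\xi_t^*\xi_t\Big\|_{S_{p/2}}^{p/2}+\sum_t\|\xi_t\|_{S_p}^p\Big].\tag{14}$$

If they are scalars with $|\xi_t|\le b$ and $\sum_t\mathbb E_t|\xi_t|^2\le b^2$, then (13) and Markov's inequality give

$$\mathbb P\Big(\max_m\Big|\sum_{t<m}\xi_t\Big|>\lambda b\Big)\le C_p\lambda^{-p}.\tag{15}$$
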